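\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}

\begin{document}

\title{Robust pricing for cloud computing: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergemann and Deb (2025) prove that a committed spend mechanism maximizes the worst-case profit of a seller of several services who knows only the mean of the buyer's total demand. In their model, the buyer contracts before learning his demand, and all services share one concave utility function and one constant marginal cost. We prove their theorem, under the same assumptions, in two paragraphs and without lemmas. The participation constraint of a single buyer, who is certain of his demand, bounds the profit guarantee of every mechanism. The committed spend mechanism charges exactly this bound plus the cost of the services consumed. The reduction from many services to one, which makes up most of the original proof, is not needed.

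\medskip
\noindent\textsc{Keywords:} Robust Mechanism Design, Sequential Screening, Committed Spend, Two-Part Tariff.

\medskip
\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Results}

Customers of cloud providers often sign a contract before they know what they will use. A committed spend contract asks them to promise a minimum total usage for a base payment. They divide this usage among the services as they wish, and they buy further units at a fixed price.

\citet{BD} give a foundation for this practice. Their buyer privately knows the distribution of his demand for $K$ services, while their seller knows only the mean of his total demand. The services enter the buyer's utility additively, through a common concave function, and have a common constant marginal cost. In this environment, they show that an explicit committed spend mechanism has the highest worst-case profit among all incentive compatible and individually rational mechanisms.

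\medskip

This paper gives a direct proof of their theorem. Consider the buyer who is certain that his total demand equals the known mean and is spread evenly over the services. Let $V$ be the largest surplus that trade with him can create. Since he can refuse to trade, no mechanism guarantees more than $V$. The committed spend mechanism charges $V$ plus the cost of whatever is consumed, so it always earns $V$. Every buyer accepts it, because he breaks even on average by consuming the bundle that is efficient for the certain buyer.

\subsection{Related Literature}

The theorem, and the only earlier proof of it that we know, are in \citet{BD}. That proof has four steps. The first solves the problem with one service. The second solves an auxiliary problem in which demand is the same for all services. To do so, it symmetrizes an arbitrary mechanism using certainty equivalents, extends the result to all types and all distributions, verifies both incentive constraints and participation for the extension, and compares costs. The third step deduces that a constant mechanism is robustly optimal. The fourth compares the committed spend mechanism with the constant one.

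We borrow from their first and last steps. They use participation at a point mass in the one-service problem. They also observe that the committed spend mechanism earns a constant profit and serves the buyer at least as well as the constant bundle. Our simplification is to use the point mass directly in $K$ dimensions and to bound the surplus service by service. This bound holds for asymmetric bundles too. We therefore never transform a mechanism or solve an auxiliary design problem, and we check incentives only for the mechanism in the theorem.

\medskip

Pricing at marginal cost and collecting surplus through a fixed fee is a classical idea; see \citet{Oi} and, for many products, \citet{Armstrong}. The timing of the model is that of \citet{CL}. \citet{BW} study committed spend contracts with this timing when the seller has a prior. \citet{Sang} studies a robust version with unit demand in which the seller also knows the overall distribution of values. The buyer who is certain of the mean plays a related role there: if he accepts a single option contract, then so does every buyer with that mean. Our proof does not rely on any result from these papers.

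\section{Model}\label{sec:model}

We use the model of \citet{BD}. A seller (she) supplies $K\geq 1$ services to a buyer (he) whose type is $\theta\in\Theta:=[0,1]^K$. For $x\in\R_+^K$, write $|x|:=x_1+\dots+x_K$. If the buyer receives the bundle $q\in\R_+^K$ and pays $t$, his payoff and the seller's profit are
\[
\sum_{i=1}^K\theta_i u(q_i)-t
\qquad\text{and}\qquad
t-c|q|,
\]
where $c>0$. The function $u:\R_+\to\R_+$ is strictly increasing and strictly concave, and its derivative on $(0,\infty)$ decreases from $\infty$ to $0$.

When he contracts, the buyer privately knows the distribution $F$ of his type. The seller knows a number $\lambda\in(0,K)$ and that $F$ belongs to
\[
\mF:=\bigl\{F\in\Delta(\Theta)\;:\;\E_F[\,|\theta|\,]=\lambda\bigr\}.
\]

\medskip

A mechanism consists of an allocation $Q:\mF\times\Theta\to\R_+^K$ and a transfer $T:\mF\times\Theta\to\R$. The buyer reports a distribution, then learns his type, and then reports a type. Let
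\[
W(F',\theta';\theta):=\sum_{i=1}^K\theta_i u\bigl(Q_i(F',\theta')\bigr)-T(F',\theta')
\]
be the payoff of type $\theta$ from the reports $(F',\theta')$. The mechanism is \emph{incentive compatible} (IC) if, for all $F,F'\in\mF$ and $\theta,\theta'\in\Theta$,
\[
W(F,\theta;\theta)\geq W(F,\theta';\theta)
\qquad\text{and}\qquad
\E_F[W(F,\theta;\theta)]\geq \E_F[W(F',\theta;\theta)].
\]
It is \emph{individually rational} (IR) if $\E_F[W(F,\theta;\theta)]\geq0$ for all $F\in\mF$. Let $\mM$ be the set of mechanisms that are both IC and IR.

\medskip

The \emph{profit guarantee} of $(Q,T)\in\mM$ is
\[
\inf_{F\in\mF}\E_F\bigl[T(F,\theta)-c|Q(F,\theta)|\bigr].
\]
A mechanism is \emph{robustly optimal} if it maximizes this guarantee over $\mM$.

\section{The optimality of committed spend}\label{sec:result}

A \emph{committed spend mechanism} has a minimum usage $\underline q\geq0$, a base payment $\underline t\geq0$ and a unit price $p>0$. It offers each bundle $q$ with $|q|\geq\underline q$ for the payment
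\[
P(q):=\underline t+p\,(|q|-\underline q),
\]
and assigns the reported type one of his favorite bundles:\footnote{As \citet{BD} note with this definition, a maximizer exists. Indeed, the feasible set is closed and nonempty, and the objective tends to $-\infty$ as $|q|\to\infty$ because $u(x)/x\to0$. This suffices if $u$ is continuous. The only possible discontinuity is at $0$, and in that case we first raise $u(0)$ to $u(0+)$. Since $u'(0+)=\infty$, a maximizer of the raised objective has $q_i>0$ whenever $\theta_i>0$, so it also maximizes the original objective.}
\[
Q(F,\theta)\in\argmax_{q\in\R_+^K:\ |q|\geq\underline q}
\left\{\sum_{i=1}^K\theta_i u(q_i)-P(q)\right\},
\qquad
T(F,\theta)=P\bigl(Q(F,\theta)\bigr).
\]
Ties may be broken in any way. We write $U(\theta)$ for the value of this maximum.\footnote{The function $U$ is a supremum of affine functions, hence lower semicontinuous, and $U(0)\leq U(\theta)\leq U(1,\dots,1)$. So $\E_F[U(\theta)]$ is defined and finite for every $F$.}

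\begin{theorem}[Bergemann and Deb]\label{thm:main}
In the model of Section~\ref{sec:model}, let $q^*:=(u')^{-1}(cK/\lambda)$. The committed spend mechanism with
\[
\underline q=Kq^*,\qquad \underline t=\lambda u(q^*),\qquad p=c
\]
is IC, IR and robustly optimal. Its profit guarantee is
\[
V:=\lambda u(q^*)-cKq^*.
\]
\end{theorem}

In words, the buyer commits to the total quantity that is efficient for the type $(\lambda/K,\dots,\lambda/K)$, pays that type's full value for it, and buys anything more at cost.

\section{The Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first bound the guarantee of an arbitrary mechanism and then show that the bound is attained.

\begin{proof}
\emph{No mechanism in $\mM$ guarantees more than $V$.}
The point mass $\delta$ at $\bar\theta:=(\lambda/K,\dots,\lambda/K)$ belongs to $\mF$. Given $(Q,T)\in\mM$, put $q=Q(\delta,\bar\theta)$ and $t=T(\delta,\bar\theta)$. The seller's profit under $\delta$ is
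\begin{equation}\label{eq:upper}
t-c|q|\;\leq\;\sum_{i=1}^K\left(\frac{\lambda}{K}\,u(q_i)-cq_i\right)\;\leq\;K\left(\frac{\lambda}{K}\,u(q^*)-cq^*\right)\;=\;V.
\end{equation}
The first inequality is IR at $\delta$. The second holds because the concave function $x\mapsto\frac{\lambda}{K}u(x)-cx$ has derivative zero at $q^*$.

\medskip

\emph{The committed spend mechanism guarantees $V$ and lies in $\mM$.}
Its payment rule is
\begin{equation}\label{eq:bill}
P(q)=\lambda u(q^*)+c\,(|q|-Kq^*)=V+c|q|,
\end{equation}
so the seller earns $V$ whatever the buyer reports. Any pair of reports gives type $\theta$ an offered bundle at its price, and hence a payoff of at most $U(\theta)$. Reporting $\theta$ truthfully gives him exactly $U(\theta)$, whichever distribution he has reported. Both IC constraints follow. Finally, the bundle $(q^*,\dots,q^*)$ is offered at the price $\lambda u(q^*)$, so for every $F\in\mF$,
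\begin{equation}\label{eq:ir}
\E_F[U(\theta)]\;\geq\;\E_F\bigl[(|\theta|-\lambda)\,u(q^*)\bigr]\;=\;0.
\end{equation}
This is IR.
\end{proof}

Random mechanisms, which \citet{BD} treat in a separate lemma, are covered by the same argument. If the outcome $(q,t)$ at $(\delta,\bar\theta)$ is a lottery with finite means, take the expectation of each term in \eqref{eq:upper}. The first inequality is again IR at $\delta$, and the second holds for each realization. Thus randomization cannot raise the guarantee above $V$.

\section{Conclusion}

In the model of \citet{BD}, the robust optimality of committed spend follows from one surplus bound \eqref{eq:upper}, one accounting identity \eqref{eq:bill} and one bundle on which every buyer breaks even \eqref{eq:ir}. The bound uses no incentive constraint, which is why the usual difficulties of multidimensional screening never arise.

\medskip

The proof also shows which terms of the contract matter. It uses only that the payment is $V+c|q|$ and that the bundle $(q^*,\dots,q^*)$ is on offer. It therefore applies unchanged to any minimum usage $\underline q\in[0,Kq^*]$, with $p=c$ and $\underline t=V+c\underline q$; this base payment is nonnegative because $V\geq\lambda u(0)\geq0$. The choice $\underline q=0$ is a cost-based two-part tariff, which is thus robustly optimal as well and allocates efficiently to every type.

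\end{document}
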